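# Reading One Letter with the Universal Regular Kernel: Stretched-Exponential Margin Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kontorovich and Nadler (2009) learn regular languages with the kernel $K_n$, which counts the automata of at most $n$ states that accept two given strings. They measured the margin of the language "the first and $k$th letters differ" on all binary strings of length at most $\ell$, and left open whether it decays polynomially or exponentially in $k$. We show that for $2k\le \ell=O(k)$ and the best choice of $n$, it does neither. The normalized margin lies between $\exp(-\tilde O(k^{3/4}))$ and $\exp(-\Omega(\sqrt k))$.

For the language "the $k$th letter from the end is 1" we determine the exponent: in the same setting, the margin is $\exp(-\tilde\Theta(\sqrt k))$. The upper bounds on both margins are unconditional, and hold for every $n$ and every $\ell\ge 2k$.

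The matching lower bound comes from a new decomposition. The second language needs $2^k$ states, yet on strings of length at most $\ell$ it is a weighted vote of automata with $\tilde O(\min\{k,\sqrt\ell\})$ states each. For $\ell\ge 3k$, this number of states is optimal up to logarithmic factors.

**Keywords:** regular language, universal kernel, margin bound, random automaton, weighted vote, separating words

## 1. Introduction

This section explains the question we study and summarizes our answer.

### 1.1 Background

Kontorovich (2007) and Kontorovich and Nadler (2009) proposed learning a regular language as a hyperplane. Each deterministic finite automaton (DFA) of at most $n$ states contributes a coordinate, so every regular language becomes linearly separable once $n$ is large. The resulting sample bounds scale with the inverse square of the normalized margin. Their value therefore depends on how large that margin is for languages of interest.

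As a case study, Kontorovich and Nadler (2009, Section 8.3.2) took the parity language
$$P_k=\{x\in\{0,1\}^*:\ |x|\ge k,\ x_1\ne x_k\},$$
which they denote $L[\{1,k\}]$ and which has $2k+1$ states. They computed its margin on a complete sample of short strings for four values of $k$. The data did not decide between polynomial and exponential decay.

General impossibility results do not decide it either. Corollary 22 of the same paper shows, under a cryptographic assumption, that every efficient kernel fares badly on *some* automata. Unconditional margin bounds against all kernels are given by Forster (2002) and Ben-David et al. (2002), and related statistical query bounds for random automata by Angluin et al. (2010). All these arguments need a large family of targets. There are fewer than $\ell$ languages $P_k$ with $2\le k\le\ell$, and using them as coordinates gives each a normalized margin of at least $\ell^{-1/2}$. A strong bound for $P_k$ must therefore exploit the particular kernel, as Khardon and Servedio (2005) did for Boolean kernels. We know of no earlier superpolynomial bound for $P_k$.

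In the other direction, the automaton for $P_k$ is itself a coordinate, which gives margin $\exp(-O(k\log k))$. A natural way to do better is to express $P_k$ through much smaller automata. Decomposition by intersection was studied by Kupferman and Mosheiff (2015). Closer to our needs is the problem of separating two given words of length $\ell$ by a small DFA (Robson, 1989; Chase, 2021). For that problem, Bathie (2026) obtains $\tilde O(\ell^{1/4})$ states, and Xu and Regan (2026) prove a lower bound of $\exp(\Omega(\sqrt{\log \ell}))$. A hyperplane has a harder job, since one set of weights must handle all pairs of oppositely labeled strings.

### 1.2 Locating a Letter Via Votes of Automata

We study $P_k$ together with the standard example of exponential state complexity,
$$M_k=\{0,1\}^*\,1\,\{0,1\}^{k-1}.$$
On strings of length at most $2k$, both languages have margin at most $\exp(-c\sqrt k)$, whatever $n$ is. For $M_k$ the exponent $1/2$ is exact. For $P_k$ the exponent lies between $1/2$ and $3/4$, which excludes both polynomial and exponential decay.

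To bound the margin from above, we shift a fixed square wave of letters by a random padding. Predicting the label then requires knowing the padding length modulo a number of order $\sqrt k$. We show that a random automaton of polynomial size loses this information, except with probability $\exp(-\Omega(\sqrt k))$. To pass from polynomial $n$ to all $n$, we use the polynomial method of Chen et al. (2024).

To bound the margin from below, we construct weighted votes of small automata. The starting points are two known ideas: letter counts in residue classes modulo small primes determine a string (Scott, 1997), and an aperiodic pattern can be located with a short modular counter (Robson, 1989). We turn these into linear representations with controlled weights.

### 1.3 Outline of Paper

Section 2 fixes notation, and Section 3 states the margin bounds. The analysis of random automata occupies Section 4 and is applied to margins in Section 5. The votes are constructed in Section 6. Section 7 bounds the size of the voters from below, and Section 8 lists open questions.

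## 2. Preliminaries

Throughout, $\Sigma=\{0,1\}$, logarithms are natural unless marked, and $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

We use the conventions of Kontorovich and Nadler (2009). The set $\mathrm{DFA}(n)$ consists of all $2^nn^{2n}$ automata with states $[n]=\{1,\dots,n\}$ and initial state 1, and $\mathcal C_n=\bigcup_{r\le n}\mathrm{DFA}(r)$. We write $A(x)=1$ if $A$ accepts $x$, and $A(x)=0$ otherwise. The embedding and kernel are
$$\phi_n(x)=(A(x))_{A\in\mathcal C_n},\qquad K_n(x,y)=\langle\phi_n(x),\phi_n(y)\rangle .$$
Every $\phi_n(x)$ has norm $\rho_n=\sqrt{|\mathcal C_n|/2}$, and $\rho_n\le(2n)^n$.

Let $\chi_L$ be the $\pm1$-valued characteristic function of a language $L$. Its *normalized margins* on the complete sample $\Sigma^{\le\ell}$ are
$$\Delta_n(L,\ell)=\frac1{\rho_n}\max_{\|w\|_2\le1}\ \min_{|x|\le\ell}\chi_L(x)\langle w,\phi_n(x)\rangle,\qquad \Delta_*(L,\ell)=\sup_n\Delta_n(L,\ell).$$
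An *$(n,W)$-vote* is a function $F(x)=\sum_{A\in\mathcal C_n}w_AA(x)$ with real weights satisfying $\sum_A|w_A|\le W$.

**Lemma 1**

*(a) If an $(n,W)$-vote $F$ satisfies $\chi_LF\ge1$ on $\Sigma^{\le\ell}$, then $\Delta_n(L,\ell)\ge W^{-1}(2n)^{-n}$.*

*(b) Let $\mu$ be a distribution on $\Sigma^{\le\ell}$. If*
$$\mathbf E_{A\in\mathrm{DFA}(r)}\big(\mathbf E_{x\sim\mu}\,\chi_L(x)A(x)\big)^2\le\eta$$
*for every $r\le n$, with $A$ uniform, then $\Delta_n(L,\ell)\le\sqrt{2\eta}$.*

**Proof** Part (a) follows from $\|w\|_2\le W$. For (b), bound the minimum over $x$ by the average under $\mu$. This gives
$$\rho_n\Delta_n(L,\ell)\le\|\mathbf E_\mu\,\chi_L\phi_n\|_2\le\sqrt{\eta|\mathcal C_n|}.\qquad\blacksquare$$

We use three classical results.

- *Hoeffding's inequality* (Hoeffding, 1963). The average of $N$ independent $[0,1]$-valued variables exceeds its mean by at least $\eta$ with probability at most $e^{-2N\eta^2}$. The same holds for sampling without replacement.
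- *A. Markov's inequality.* A real polynomial $\Psi$ of degree at most $D$ satisfies $\max_{[0,a]}|\Psi'|\le(2D^2/a)\max_{[0,a]}|\Psi|$.
- *Chebyshev's estimate.* For $Q\ge2$, there are $\Theta(Q/\log Q)$ primes up to $Q$.

## 3. The Margins Are Neither Polynomial Nor Exponential

Our main result limits every kernel in the family at once.

**Theorem 2** *For all sufficiently large $k$, all $\ell\ge2k$ and all $n\ge1$,*
$$\Delta_n(P_k,\ell)\le e^{-c\sqrt k}\qquad\text{and}\qquad\Delta_n(M_k,\ell)\le e^{-c\sqrt k}.$$

The next result shows how much of this can be attained.

**Theorem 3** *For all $2\le k\le\ell$,*

*(a) $\Delta_*(P_k,\ell)\ge\exp(-C\ell^{3/4}\log^{7/4}\ell)$;*

*(b) $\Delta_*(M_k,\ell)\ge\exp(-C\ell^{1/2}\log^{3/2}\ell)$.*

The proofs are given in Sections 5 and 6. Combining the two theorems yields the following.

**Corollary 4** *If $k\to\infty$ and $2k\le\ell=O(k)$, then*
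$$\log\frac1{\Delta_*(M_k,\ell)}=k^{1/2+o(1)},\qquad c\,k^{1/2}\le\log\frac1{\Delta_*(P_k,\ell)}\le k^{3/4+o(1)} .$$

**Remark 5** In Theorem 3 of Kontorovich and Nadler (2009), the error bound is governed by $R(L)=\lfloor577/\Delta_0(L)^2\rfloor$. Here $\Delta_0(L)$ is the normalized margin on all of $\Sigma^*$ at the first $n$ that separates $L$. Enlarging the sample cannot increase a margin, so Theorem 2 gives
$$R(P_k)\ge e^{2c\sqrt k}$$
for large $k$. This holds without cryptographic assumptions, for an explicit language with $2k+1$ states, and no other choice of $n$ would avoid it.

## 4. Random Automata Cannot Keep Time

Let $h$ be a large multiple of 4, and put $\alpha=2\pi/h$ and $\zeta=e^{\mathrm i\alpha}$. Our padding is the random string
$$Y=0^{J_1}1\,0^{J_2}1\cdots0^{J_h}1,$$
where the $J_i$ are independent and uniform on $\{0,\dots,h-1\}$. Then $|Y|\le h^2$, the residue of $|Y|$ modulo $h$ is uniform, and $\zeta^{|Y|}=\zeta^{J_1+\dots+J_h}$.

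Suppose the letters 0 and 1 act on the states by maps $f,g:[n]\to[n]$. One block of the padding, weighted by its phase, acts on functions $\beta:[n]\to\mathbb C$ by
$$(T\beta)(q)=\frac1h\sum_{j=0}^{h-1}\zeta^j\,\beta(gf^jq),$$
where $gf^jq$ means $g(f^j(q))$. Operator norms are taken with respect to the supremum norm, so $\|T\|\le1$. We first show that a fixed power of $T$ is a strict contraction with very high probability, even when $f$ is chosen adversarially.

**Lemma 6** *Let $\delta=32^{-19}/200$. For all sufficiently large $h$ divisible by 4, every $n\le h^9$ and every $f$, a uniformly random $g$ satisfies*
$$\mathbf P\{\|T^{19}\|>1-\delta\}\le e^{-h/20}.$$

**Proof** The plan is to show that a failure of contraction has a short description which imposes many independent constraints on $g$. For an angle $\theta$, let $|\theta|_\circ$ be its distance to $2\pi\mathbb Z$.

Suppose that $\|\beta_0\|_\infty\le1$ and $\|T^{19}\beta_0\|_\infty>1-\delta$. For $0\le t\le19$, put
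$$\beta_t=T^t\beta_0,\qquad\delta_t=32^{-t}/200,\qquad G_t=\{q:|\beta_t(q)|>1-\delta_t\}.$$
For $q\in G_t$, let $\theta_t(q)$ be the argument of $\beta_t(q)$.

Fix $t\ge1$ and $q\in G_t$. The numbers
$$1-\operatorname{Re}\big(e^{-\mathrm i\theta_t(q)}\zeta^j\beta_{t-1}(gf^jq)\big),\qquad0\le j<h,$$
are nonnegative, and their average is less than $\delta_t=\delta_{t-1}/32$. Call $j$ *good for $q$* (at level $t$) if the $j$th number is less than $\delta_{t-1}$. At most $h/32$ indices are not good. Since $\cos(1/8)<1-1/200$, each good index satisfies
$$gf^jq\in G_{t-1},\qquad|\theta_{t-1}(gf^jq)+j\alpha-\theta_t(q)|_\circ\le\tfrac18. \tag{1}$$
As $G_{19}$ is nonempty, so is every $G_t$.

Suppose that $q,q'\in G_t$, that $j$ is good for $q$ and $j'$ is good for $q'$, and that $f^jq=f^{j'}q'$. Two applications of (1) give
$$|\theta_t(q)-\theta_t(q')-(j-j')\alpha|_\circ\le\tfrac14. \tag{2}$$

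*Step 1: the orbits are long.* We claim that for $t\ge1$ and $q\in G_t$, the set
$$H(q)=\{f^jq:0\le j<h/2\}$$
has $h/2$ elements. Otherwise $f^sq=f^{s+p}q$ for some $s\ge0$ and $p\ge1$ with $s+p<h/2$. Let $d$ be the least multiple of $p$ with $d\ge h/4$. Then $s+d<3h/4$, and $f^{s+i}q=f^{s+d+i}q$ for $0\le i<h/4$. For all but at most $h/16$ of these $i$, both indices are good. Thus (2) gives $|d\alpha|_\circ\le1/4$. This is impossible because $\pi/2\le d\alpha<3\pi/2$.

*Step 2: a few states determine all the phases.* A *labeled set* is a set $B\subseteq[n]$ together with a map $\lambda$ from $B$ to the 32 multiples of $2\pi/32$. It defines an angle $\Theta_{B,\lambda}(y)$ for each $y\in[n]$, as follows. If there are $q\in B$ and $0\le s,s'<h/2$ with $f^sy=f^{s'}q$, take the lexicographically first such triple and set
$$\Theta_{B,\lambda}(y)=\lambda(q)+(s-s')\alpha.$$
Otherwise set $\Theta_{B,\lambda}(y)=0$. This definition involves only $f$, $B$ and $\lambda$.

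For $t\ge1$, let $B_t$ be a maximal subset of $G_t$ whose sets $H(q)$ are pairwise disjoint. Let $\lambda_t(q)$ be a label nearest to $\theta_t(q)$, so that the rounding error is below $1/8$.

For $y\in G_t$, maximality guarantees that a triple $(q,s,s')$ exists. For the selected triple, $f^{s+i}y=f^{s'+i}q$ whenever $0\le i<h/2$. Some such $i$ makes both indices good, and (2) gives
$$|\Theta_{B_t,\lambda_t}(y)-\theta_t(y)|_\circ\le\tfrac38\qquad(y\in G_t). \tag{3}$$

*Step 3: the description constrains $g$.* There is a $t\in\{2,\dots,19\}$ with $|B_{t-1}|\le\sqrt h\,|B_t|$, since otherwise $|B_1|>h^9|B_{19}|\ge n$. Fix such a $t$, and write $\Theta=\Theta_{B_{t-1},\lambda_{t-1}}$.

Let $q\in B_t$. By (1) and (3), if $j$ is good for $q$, then $\Theta(gf^jq)$ is within $1/2$ of $\theta_t(q)-j\alpha$. Hence, if $0\le j<h/4$ and both $j$ and $j+h/4$ are good, the angle in the next display is within 1 of $\pi/2$. In particular,
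$$\sin\big(\Theta(gf^jq)-\Theta(gf^{j+h/4}q)\big)>0. \tag{4}$$
Each index that is not good spoils at most one $j$. So (4) holds for at least $7/8$ of the pairs $(q,j)$ with $q\in B_t$ and $0\le j<h/4$.

*Step 4: counting descriptions.* We now fix a description before drawing $g$. It consists of

- a set $B$ of size $b\ge1$ for which the states $f^jq$, with $q\in B$ and $0\le j<h/2$, are all distinct;
- a labeled set $(B',\lambda)$ with $|B'|\le b\sqrt h$.

Consider the $bh/4$ events (4), with $q\in B$, $0\le j<h/4$ and $\Theta=\Theta_{B',\lambda}$. They depend on the values of $g$ at disjoint pairs of states, so they are independent. Each has probability at most $1/2$, because exchanging its two values of $g$ negates the sine. By Hoeffding's inequality, at least $7/8$ of them occur with probability at most
$$\exp\big(-2(3/8)^2\,bh/4\big)\le e^{-bh/16}.$$

For a given $b$, the number of descriptions is at most $n^b(32n+1)^{b\sqrt h}=\exp(O(b\sqrt h\log h))$. By Steps 1–3, the probability in the lemma is therefore at most
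$$\sum_{b\ge1}\exp\big(-bh/16+O(b\sqrt h\log h)\big)\le e^{-h/20}.\qquad\blacksquare$$

The restriction $n\le h^9$ was needed in that proof. We remove it using an expansion analogous to those for random permutations in Nica (1994) and Linial and Puder (2010).

**Lemma 7** *For any strings $x,y$ there is a real polynomial $\Psi_{x,y}$ of degree at most $|x|+|y|$ such that*
$$\mathbf E_{A\in\mathrm{DFA}(n)}A(x)A(y)=\Psi_{x,y}(1/n)\qquad\text{for every }n\ge1.$$

**Proof** Run $A$ on $x$ and then on $y$, revealing each transition when it is first used. Name the states in order of discovery. A *history* records, for each revealed transition, whether it leads to a new state, and if not, to which old one. Allowing an unlimited supply of new states, we obtain a finite set of histories that does not depend on $n$.

When $s$ states have been discovered, a revealed transition leads to a specified old state with probability $1/n$, and to a new state with probability $1-s/n$. The probability of a history is a product of at most $|x|+|y|$ such factors. This remains true for histories with more than $n$ states, since their product contains the factor $1-n/n=0$.

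The history determines whether the two runs end in the same state. Both strings are then accepted with probability $1/2$ if they do, and $1/4$ if they do not. ■

**Theorem 8** *Let $h$ be a sufficiently large multiple of 4, and let $u,v$ be strings with $|u|+|v|\le2h^2$. Put $Z(A)=\mathbf E_Y\big[\zeta^{|Y|}A(uYv)\big]$. Then for every $n\ge1$,*
$$\mathbf E_{A\in\mathrm{DFA}(n)}|Z(A)|^2\le e^{-ch}.$$

**Proof** Let $q_u$ be the state reached on $u$, and let $\beta(q)\in\{0,1\}$ indicate whether $v$ leads from $q$ to acceptance. Then $Z(A)=(T^h\beta)(q_u)$, so $|Z(A)|\le\|T^{19}\|^{\lfloor h/19\rfloor}$. For $n\le h^9$, Lemma 6 gives
$$\mathbf E|Z(A)|^2\le\varepsilon:=e^{-h/20}+(1-\delta)^{2\lfloor h/19\rfloor}. \tag{5}$$

If $Y'$ is an independent copy of $Y$, then
$$|Z(A)|^2=\mathbf E_{Y,Y'}\big[\cos(\alpha|Y|-\alpha|Y'|)\,A(uYv)A(uY'v)\big].$$
By Lemma 7, $\mathbf E|Z(A)|^2=\Psi(1/n)$ for a single real polynomial $\Psi$ of degree at most $D=6h^2$.

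Let $N=4D^2$. For large $h$ we have $N^2\le h^9$. Every point of $[0,1/N]$ lies within $N^{-2}$ of some $1/n$ with $N\le n\le N^2$, and (5) applies at these points. Writing $b=\max_{[0,1/N]}|\Psi|$, Markov's inequality gives
$$b\le\varepsilon+N^{-2}\cdot2D^2Nb=\varepsilon+b/2.$$
Hence $\Psi(1/n)\le2\varepsilon$ for all $n\ge N$. Together with (5), this covers every $n$. ■

## 5. Upper Bounds on the Margin

It remains to make the label follow the phase of the padding.

**Proof [of Theorem 2]** Let $h$ be the largest multiple of 4 with $h^2\le k-2$. For large $k$ we have $k\le2h^2$. Choose $u$ and $v$ as follows.

- For $L=P_k$, let $u=0$. Let $v$ have length $k-1$, with $v_{k-1-s}=1$ exactly when $\cos(s\alpha)>0$, for $0\le s\le k-2$.
- For $L=M_k$, let $v$ be empty. Let $u$ have length $k$, with $u_{s+1}=1$ exactly when $\cos(s\alpha)>0$, for $0\le s\le k-1$.

Let $y$ be any string of length $s\le h^2$. Then $k\le|uyv|\le2k$. In the first case, the $k$th letter of $uyv$ is $v_{k-1-s}$. In the second, its $k$th letter from the end is $u_{s+1}$. So in both cases
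$$\chi_L(uyv)\,|\cos(\alpha|y|)|=\cos(\alpha|y|).$$

Put $\kappa=\mathbf E|\cos(\alpha|Y|)|$, and note that $\kappa\ge\mathbf E\cos^2(\alpha|Y|)=1/2$. Define a distribution on $\Sigma^{\le2k}$ by
$$\mu(uyv)=\kappa^{-1}\,|\cos(\alpha|y|)|\ \mathbf P\{Y=y\}.$$
For every automaton $A$, we have $\mathbf E_\mu\,\chi_LA=\kappa^{-1}\operatorname{Re}Z(A)$. By Theorem 8, Lemma 1(b) applies with $\eta=4e^{-ch}$, for every $n$. Since $h\ge\sqrt{k/2}$, the claim follows after adjusting $c$. ■

**Remark 9** The distribution $\mu$ does not depend on $n$. The bound therefore also holds for any kernel obtained by drawing the number of states from an arbitrary prior and then drawing a uniform automaton of that size.

The proof also limits soft margins. Any $w$ with $\rho_n\|w\|_2\le B$ satisfies $\mathbf E_\mu\,\chi_L\langle w,\phi_n\rangle\le Be^{-c\sqrt k}$. Its expected hinge loss under $\mu$ is thus at least $1-Be^{-c\sqrt k}$.

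## 6. Votes of Small Automata

Both constructions recover a number from its residues by a linear formula. The following lemma is a quantitative form of the residue-class idea used by Scott (1997).

**Lemma 10** *For $N\ge2$ there is a $Q=O(\sqrt{N\log N})$ with the following property. Every function $b:\{0,\dots,N\}\to[-1,1]$ is a real linear combination of indicators of residue classes modulo primes $p\le Q$, with coefficients whose absolute values sum to at most $e^{O(Q)}$.*

**Proof** Let $r$ be the number of primes up to $Q$, and let $\Omega$ be the set of roots of
$$\Phi(z)=(z-1)\prod_{p\le Q}(1+z+\dots+z^{p-1}).$$
These roots are simple. By Chebyshev's estimate, their number is at least a constant times $Q^2/\log Q$. We can thus choose $Q=O(\sqrt{N\log N})$ so that $N<|\Omega|\le Q^2$.

The absolute values of the coefficients of $\Phi$ sum to at most $2Q^r$. By synthetic division, each coefficient of $\Phi(z)/(z-\omega)$, for $\omega\in\Omega$, has modulus at most $2Q^r$. If $\omega$ has prime order $p$, then
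$$|\Phi'(\omega)|=p\prod_{p'\le Q,\ p'\ne p}\frac{|\omega^{p'}-1|}{|\omega-1|}\ge Q^{-r},$$
because each numerator is at least $4/p$ and each denominator is at most 2. Also $\Phi'(1)\ge1$.

For $0\le i\le N$, Lagrange interpolation gives
$$z^i=\sum_{\omega\in\Omega}\omega^i\,\frac{\Phi(z)}{(z-\omega)\Phi'(\omega)}.$$
Comparing coefficients of $z^j$, we get $\mathbb 1_{\{i=j\}}=\sum_\omega c_{\omega,j}\,\omega^i$ with $|c_{\omega,j}|\le2Q^{2r}$.

Each function $i\mapsto\omega^i$ is a combination of at most $Q$ residue-class indicators, with coefficients of modulus 1. Multiply by $b(j)$, sum over $j$, and take real parts. The total weight is at most $2Q^{2r+5}$, which is $e^{O(Q)}$ by Chebyshev's estimate. ■

### 6.1 Parity Languages

**Proof [of Theorem 3(a)]** By Lemma 10, we can write
$$\mathbb 1_{\{i=k\}}=\sum_{p,r}c_{p,r}\mathbb 1_{\{i\equiv r\ (\mathrm{mod}\ p)\}}\qquad(0\le i\le\ell),$$
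with $p=O(\sqrt{\ell\log\ell})$. For $\sigma\in\Sigma$, let $X^\sigma_{p,r}(x)$ count the positions $i\equiv r\pmod p$ of $x$ at which $x_i\ne\sigma$. On $\Sigma^{\le\ell}$ we then have
$$\mathbb 1_{\{x\in P_k\}}=\sum_{\sigma,p,r}c_{p,r}\,\mathbb 1_{\{x\text{ begins with }\sigma\}}\,X^\sigma_{p,r}(x).$$

The count $X^\sigma_{p,r}$ is at most $N_p=\max\{2,\lceil\ell/p\rceil\}$. Apply Lemma 10 again, to the function $i\mapsto i/N_p$ on $\{0,\dots,N_p\}$. This expresses $X^\sigma_{p,r}$ through indicators of the conditions $X^\sigma_{p,r}\equiv s\pmod q$, with $q=O(\sqrt{N_p\log\ell})$.

One such condition, together with the test of the first letter, is checked by a DFA with
$$pq+2=O(\ell^{3/4}\log^{3/4}\ell)$$
states. The total weight is $\exp(O(\sqrt{\ell\log\ell}))$. The constant function 1 is computed by a one-state automaton, so $\chi_{P_k}$ also agrees on $\Sigma^{\le\ell}$ with a vote having these parameters. Lemma 1(a) completes the proof. ■

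### 6.2 The $k$th Letter from the End

The preceding automata run two counters at the same time, so their sizes multiply. For $M_k$ we arrange that the counters run one after the other.

Fix $2\le k\le\ell$, and put $m=\lceil\sqrt{\ell\log\ell}\,\rceil$ and $N=4\ell$. Then $2\le m\le\ell$. Call a string of length $2m$ *periodic* if it has a period smaller than $m$, and *aperiodic* otherwise. The next lemma goes back to Robson (1989); we include the short proof.

**Lemma 11**

*(a) If $|w|=2m-1$, then at most one of $w0$ and $w1$ is periodic.*

*(b) Distinct occurrences of an aperiodic string start at least $m$ positions apart.*

**Proof** If $w0$ and $w1$ had periods $p,q<m$, respectively, then
$$0=w_{2m-p}=w_{2m-p-q}=w_{2m-q}=1.$$
For (b), two occurrences at distance $d<m$ would give the string period $d$. ■

**Lemma 12** *Let $2m\le|z|\le3m$, suppose that the first $2m$ letters of $z$ form an aperiodic string, and let $j\ge0$. There is an $(O(m),e^{O(m)})$-vote $V_{z,j}$ such that, for all $y\in\Sigma^{\le N}$,*
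$$V_{z,j}(y)\in[\tfrac12,1]\ \text{ if }y\in\Sigma^*z\Sigma^j,\qquad V_{z,j}(y)=0\ \text{ otherwise}.$$

**Proof** Let $\mathcal P$ be the set of primes in $(3m,Cm]$. Since $N/m=O(m/\log m)$, a large enough $C$ ensures $|\mathcal P|\ge2N/m$. Since $(3m)^2>N$, a positive integer up to $N$ has at most one divisor in $\mathcal P$.

For $p\in\mathcal P$ and a residue $r$, consider a scanner that looks for the first occurrence of $z$ starting at a position congruent to $r$ modulo $p$. It stops after the last letter of that occurrence. The candidate occurrences are disjoint because $p>|z|$. So the scanner needs only the position modulo $p$ and one bit, recording whether the current candidate matches so far.

When the scanner stops, let it hand control to a counter modulo $q$. This gives a DFA with $2p+q$ states, which accepts when the scanner stops and the number of remaining letters lies in a prescribed class modulo $q$. By Lemma 10, the function
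$$U_{p,r}(y)=\mathbb 1_{\{\text{the scanner stops with exactly }j\text{ letters of }y\text{ unread}\}}$$
agrees on $\Sigma^{\le N}$ with an $(O(m),e^{O(m)})$-vote. Using these votes, put
$$V_{z,j}=\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\ \sum_{r=0}^{p-1}U_{p,r}.$$

If $y\notin\Sigma^*z\Sigma^j$, every term vanishes. Otherwise, consider the occurrence of $z$ that is followed by $j$ letters. The inner sum is 0 if $p$ divides the distance from this occurrence to an earlier one, and is 1 if not. By Lemma 11(b) there are at most $N/m$ earlier occurrences, and each excludes at most one prime. So at least half of the inner sums equal 1. ■

The letter we want may lie deep inside a periodic stretch, where Lemma 12 does not apply. We predict it from the start of that stretch, and let later predictions override earlier ones. The weights need to grow only once per $m$ positions, in the spirit of the treatment of decision lists by Klivans and Servedio (2006).

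**Proof [of Theorem 3(b)]** Given $x\in\Sigma^{\le\ell}$, let
$$y=1\,0^{2m-1}\,0^k\,x,\qquad t=|y|-k+1.$$
Then $|y|\le N$ and $t>2m$, and $y_t=1$ exactly when $x\in M_k$. A vote on $y$ becomes a vote on $x$, with the same parameters, by moving the initial states. It therefore suffices to determine $y_t$.

Call a position $a\ge2m$ of $y$ an *anchor* if the $2m$ letters ending at $a$ form an aperiodic string. Position $2m$ is an anchor. Call $d\in\{0,\dots,N\}$ *active* if $t-d$ is an anchor and none of the next $\min\{d,m\}$ positions is an anchor. We need two observations.

1. If $t-d_0$ is the last anchor at or before $t$, then $d_0$ is the smallest active value.
2. Active values $d<d'$ differ by more than $m$. Otherwise the anchor $t-d$ would be among the $\min\{d',m\}$ positions following $t-d'$.

Let $\mathcal Z_d$ be the set of strings of length $2m+\min\{d,m\}$ whose first window of length $2m$ is aperiodic and whose later windows of that length are all periodic. Put $j_d=k-1+d-\min\{d,m\}$. Then $d$ is active exactly when $y\in\Sigma^*z\Sigma^{j_d}$ for some $z\in\mathcal Z_d$, and this $z$ is unique.

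Let $z\in\mathcal Z_d$. By Lemma 11(a), its first $2m$ letters have at most one extension by $d$ letters in which all later windows are periodic. Put $\sigma(z,d)=1$ if this extension exists and ends in 1, and $\sigma(z,d)=-1$ otherwise. For $d=d_0$ and the corresponding $z$, the extension is the actual segment of $y$ ending at $t$. Hence $\sigma(z,d_0)=\chi_{M_k}(x)$.

Now define
$$F=6\sum_{d=0}^N4^{(N-d)/m}\sum_{z\in\mathcal Z_d}\sigma(z,d)\,V_{z,j_d}.$$
Only active values of $d$ contribute to $F(y)$. By Lemma 12 and the two observations,
$$\chi_{M_k}(x)F(y)\ge6\cdot4^{(N-d_0)/m}\Big(\frac12-\sum_{i\ge1}4^{-i}\Big)\ge1.$$
The voters have $O(m)$ states. Their total weight is at most
$$6(N+1)\,4^{N/m}\,2^{3m}\,e^{O(m)}=e^{O(m)}.$$
Lemma 1(a) gives a margin of at least $\exp(-O(m\log m))$, as required. ■

## 7. Inherent Limitations of Voting

One might hope to use still smaller automata by allowing larger weights. Let
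$$\nu(L,\ell)=\min\{n:\Delta_n(L,\ell)>0\}$$
be the least voter size that represents $L$ on $\Sigma^{\le\ell}$, with no restriction on the weights or on the number of voters. For $M_k$ we determine this quantity up to logarithmic factors.

**Theorem 13** *For $k\ge2$ and $\ell\ge3k$,*
$$c\min\{k/\log k,\ \sqrt\ell\}\le\nu(M_k,\ell)\le C\min\{k,\ \sqrt{\ell\log\ell}\}.$$
*The lower bound also holds for $\nu(P_k,\ell)$.*

**Proof** Section 6.2 gives the upper bound $O(\sqrt{\ell\log\ell})$. Also, $M_k$ is the disjoint union of the languages $\Sigma^*1w$ with $|w|=k-1$, each of which has a DFA with $k+1$ states. This gives the other upper bound.

For the lower bound, let $F$ be a vote of automata in $\mathcal C_n$ with $\chi_LF>0$ on $\Sigma^{\le\ell}$. Put $G(j)=F(1^k0^j)$ if $L=M_k$, and $G(j)=F(0^j1^k)$ if $L=P_k$. Then
$$G(j)>0\quad(1\le j<k),\qquad G(j)<0\quad(k\le j\le\ell-k).$$
Let $r=\lceil\log_2(2n^2)\rceil$. Since $\ell-2k\ge\ell/3$, it suffices to derive a contradiction from
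$$6n^2\le\ell-2k\qquad\text{and}\qquad n(r+1)<k.$$

For $j\ge n$, the output of each voter is periodic in $j$, with period at most $n$. Hence
$$G(j)=\sum_{\theta\in\mathcal F_n}c_\theta e^{2\pi\mathrm i\theta j}\qquad(j\ge n),$$
where $\mathcal F_n\subset\mathbb R/\mathbb Z$ is the set of fractions with denominator at most $n$. This set has at most $n^2$ elements. They are at least $n^{-2}$ apart, and the nonzero ones are at least $1/n$ from 0. Put $b=\max_\theta|c_\theta|$.

If $U$ is uniform on $\{0,\dots,H-1\}$, summing a geometric series gives
$$|\mathbf E\,e^{2\pi\mathrm i\theta U}|\le\frac1{2H\operatorname{dist}(\theta,\mathbb Z)}. \tag{6}$$

First let $J$ be $k$ plus two independent such variables with $H=3n^2$, and put $a_\theta=\mathbf E[G(J)e^{-2\pi\mathrm i\theta J}]$. By (6), for $\theta\in\mathcal F_n$,
$$|a_\theta-c_\theta|\le2b\sum_{i\ge1}(6i)^{-2}\le b/10.$$
Since $G(J)$ is always negative, $|a_\theta|\le-a_0$ for all $\theta$. It follows that $-a_0\ge0.9b$, and so $\operatorname{Re}c_0\le-0.8b$.

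Next let $J'$ be $n$ plus $r$ independent such variables with $H=n$. Then $n\le J'<k$, so $G(J')$ is always positive. But (6) gives
$$\mathbf E\,G(J')\le\operatorname{Re}c_0+n^2\,2^{-r}b\le-0.3b\le0,$$
a contradiction. ■

This proof uses strings of different lengths. A polynomial bound remains even when the length is fixed.

**Theorem 14** *Suppose a vote $F$ of automata in $\mathcal C_n$ satisfies $(2x_k-1)F(x)>0$ for all $x\in\Sigma^{2k-1}$. Then $n^4+2n\ge k$.*

**Proof** Suppose that $k-2n>n^4$. For $w\in\Sigma^k$ and $n\le j\le k-1-n$, consider the string $0^jw0^{k-1-j}$. Its $k$th letter is $w_{k-j}$.

The state of a voter after $0^jw$ depends only on $j$ modulo some $p\le n$. On each such residue class, its final output agrees with a function of $j$ that has period at most $n$. Thus $j\mapsto F(0^jw0^{k-1-j})$ lies in the span of the functions
$$e^{2\pi\mathrm i(\theta+\theta')j},\qquad\theta,\theta'\in\mathcal F_n.$$
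This space does not depend on $w$, is closed under conjugation, and has dimension at most $n^4$. There are $k-2n$ values of $j$, so some nonzero real vector $(\psi_j)$ is orthogonal to it.

Choose $w$ so that, for these $j$, we have $w_{k-j}=1$ exactly when $\psi_j>0$. Then $\sum_j\psi_jF(0^jw0^{k-1-j})>0$, contradicting orthogonality. ■

**Remark 15** If every position of a string of length $\ell$ can be read by a vote of $n$-state automata, then any two distinct strings of that length are separated by one of the voters. Theorem 14 shows that this route to separating words cannot go below the exponent $1/4$ obtained by Bathie (2026).

## 8. Discussion

Our results measure both the benefit and the cost of linear decomposition. On strings of length proportional to $k$, it replaces an automaton with $2^k$ states by voters with about $\sqrt k$ states. Yet once the length bound reaches $2k$, no kernel $K_n$ can read that one letter with margin better than $\exp(-c\sqrt k)$. Our constant $c$ is very small, so the bounds describe the asymptotic trend and say nothing about the values $k\le5$ in the original experiment.

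Several questions remain open.

1. What is the exact exponent for $P_k$? Corollary 4 places it between $1/2$ and $3/4$, and we have not closed this gap.

2. What are the margins of $P_k$ and $M_k$ on all of $\Sigma^*$? Theorem 2 still applies, but the constructions of Section 6 depend on the length bound.

3. How large must the voters be to read the middle letter of a string of length exactly $2k-1$? Theorem 14 and Section 6.2 give $\Omega(k^{1/4})$ and $O(\sqrt{k\log k})$ states.

4. Does the maximum-margin classifier itself need $\exp(\Omega(\sqrt k))$ examples? Theorem 2 limits the guarantees obtainable from margins, and Remark 9 bounds the hinge loss, but neither bounds the classification error.
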